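\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\bE}{\mathbb E}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\samp}{\mathsf{SAMP}}
\newcommand{\cdim}{\mathsf{cdim}}
\newcommand{\sdim}{\mathsf{sdim}}
\newcommand{\res}{\mathsf{Res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Completeness of Outcome Indistinguishability\\ and Its Agnostic Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

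\begin{abstract}
We characterize the sample complexity of distribution-specific agnostic outcome
indistinguishability (OI). Hu, Peale, and Reingold (ALT 2022) showed that metric entropy
governs the realizable case but not the agnostic one. We replace it by the
\emph{concentration dimension}, which measures how subgaussian a random target can be while
admitting no good fixed answer. For all predictor classes, distinguisher classes, and
distributions, the agnostic sample complexity lies between the square root of this dimension
and the dimension itself, up to factors polynomial in the accuracy. Both ends are attained
with two predictors. For learners that tolerate a small constant fraction of adversarially
flipped outcomes, the dependence is always linear.

These results hold for every learning task with a convex Lipschitz loss. They rest on a
duality between subgaussian targets and finite distinguisher classes, which also shows that
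the weakest form of OI is \emph{complete} for such tasks. Given any learner that uses $n$
examples, there are $\exp(O(n^2))$ fixed distinguishers such that every predictor fooling them
to within a constant can replace the real data in training. The constant does not depend on
$n$, and the exponent $2$ is optimal.

Finally, we show that distribution-free agnostic OI is characterized neither by a
shattering-type dimension nor by the hardest known distribution.
\end{abstract}

\section{Introduction}

A predictor is often released in place of the data behind it. A hospital may publish a risk
score while keeping its patients' outcomes private. Other parties can then draw artificial
outcomes from the score and train their own models on them. With limited data, the hospital
cannot get every individual's risk right. It can only make sure that the score passes a list
of statistical checks. Which checks guarantee that a model trained on the artificial outcomes
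is as good as one trained on the real ones, and how many are needed?

\emph{Outcome indistinguishability} (OI), introduced by \citet{dkrry}, formalizes such
checks. Individuals $x\in X$ are drawn from a distribution $\mu$ and have binary outcomes with
mean $p^*(x)$. A no-access distinguisher amounts to a function $d:X\to[-1,1]$, and the error
of a predictor $h$ against a class $\cD$ of distinguishers is
\[
\|h-p^*\|_{\cD}=\sup_{d\in\cD}\big|\bE_{x\sim\mu}[d(x)(h(x)-p^*(x))]\big|.
\]
This is also the multiaccuracy error of \citet{hkrr}. In \emph{realizable} OI, the target
$p^*$ belongs to a known class $\cP$ and the error should be at most $\varepsilon$. In
\emph{agnostic} OI, the target is arbitrary and the error should be within $\varepsilon$ of
that of the best member of $\cP$. We study the sample complexity of the agnostic problem. The
same argument turns out to answer the hospital's question.

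\subsection{Sample Complexity Characterizations}

When $\mu$ is known, metric entropy characterizes the sample complexity of PAC learning
\citep{bi}. \citet*{hpr} extended this to realizable OI. There the answer is the metric
entropy of $\cP$ in the norm defined by $\cD$, or equivalently that of $\cD$ in the norm
defined by $\cP$. For unknown $\mu$, \citet{hp} characterized realizable OI by the mutual
fat-shattering dimension of the two classes.

Agnostic OI behaves differently. \citet{hpr} found instances with only two predictors whose
agnostic sample complexity is arbitrarily large, and they showed that deleting distinguishers
can make the problem harder. So no quantity that is monotone in $\cD$ can be the answer.
\citet{hp} point to this obstacle and restrict their study to the realizable case. To our
knowledge, no characterization of agnostic OI was known, even at the level of finite versus
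infinite sample complexity.

\subsection{Concentrated Priors and Duality}

The hard instance of \citet{hpr} hides a random parity in the target. Every fixed
distinguisher almost always takes nearly the same value on this target as on its mean, and yet
the right answer depends on the parity. We turn this into a definition. A random predictor $p$
with mean $\bar p$ is \emph{$K$-concentrated} if $\bE_\mu[f\cdot(p-\bar p)]$ is subgaussian
with variance proxy $\bE_\mu[f^2]/K$ for every $f$. The \emph{concentration dimension}
$\cdim(\varepsilon)$ is the largest $K$ for which some $K$-concentrated target gives every
fixed answer an expected loss above $\varepsilon$. It plays the role of a packing entropy and
gives lower bounds.

For upper bounds, we look for a finite class $\cC$ of distinguishers such that the approximate
values of $\cC$ on the target determine a good answer. The class $\cC$ need not resemble $\cD$.
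We call its minimum size the \emph{resolving number}.

The main step is to show that the logarithm of the resolving number is equivalent to the
concentration dimension. The difficulty is one of scale. If no small class resolves the task,
we learn only that certain targets agree on many distinguishers up to a \emph{constant}, and a
constant discrepancy can be detected with constantly many examples. A lower bound needs
control at scale $1/\sqrt K$. We first use online learning to build exponentially many hard
tuples of targets, only a few of which any one distinguisher can separate. We then tilt the
uniform distribution on these tuples toward the mode of a Gaussian mixture. This makes it
subgaussian at every scale, and the tilt is too mild to favor any few tuples.

\subsection{Our Contributions}

For every $\cP,\cD,\mu$ and every failure probability $\delta\le\varepsilon$,
Theorem~\ref{thm:main} shows that the sample complexity $n$ of distribution-specific agnostic
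OI satisfies
\begin{equation}\label{eq:intro}
\Omega\Big(\varepsilon^{3}\sqrt{\cdim(3\varepsilon)}\Big)\le n\le
O\Big(\varepsilon^{-6}\big(\cdim(\varepsilon/2)+1\big)+\varepsilon^{-2}\ln(2/\delta)\Big).
\end{equation}
By duality (Theorem~\ref{thm:duality}), the logarithm of the resolving number gives an
equivalent characterization. Neither power of the dimension in \eqref{eq:intro} can be
improved (Theorem~\ref{thm:tight}). If an adversary may flip a small $\Theta(\varepsilon)$
fraction of the outcomes, the lower bound becomes linear and matches the upper bound.

The proof uses only that the loss is convex and Lipschitz, and it gives a completeness theorem
for all such tasks (Theorem~\ref{thm:complete}). For every learner that uses $n$ examples,
there is a class of $\exp(O(n^2))$ distinguishers such that the learner, averaged over its
runs, may be trained on outcomes simulated from \emph{any} predictor that is OI for this
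class. The permitted advantage is independent of $n$. A polynomial version holds under an
arbitrary promise on the target (Corollary~\ref{cor:promise}).

The characterization also locates the source of the gap between agnostic and realizable OI.
It is a property of $\cD$ and $\mu$ alone: the mean of a concentrated target may fail to be
its best fixed approximation (Theorem~\ref{thm:skew}).

In the distribution-free setting, we give instances that are easy for every known $\mu$, agree
with an easy instance on all small sets of individuals, and are nevertheless arbitrarily hard
(Theorem~\ref{thm:free}).

All our results are information-theoretic, and we have not optimized the powers of
$\varepsilon$. The lower bounds lose an additive $\delta$ in the accuracy, so we do not
characterize the regime $\delta\gg\varepsilon$. We leave open whether some other explicit
quantity is linearly equivalent to the sample complexity without an adversary.

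\subsection{Related Work}

The agnostic problem becomes much easier if the benchmark is multiplied by a constant. Factor
$3$ is attainable with the realizable sample bound \citep{hpr}. For finite classes in total
variation, factor $2$ is attainable and is optimal for domain-independent sample bounds
\citep[see][]{bkm}. Our results apply to every factor, including $1$.

\citet{cgkr} showed that post-processing one multiaccurate predictor for a class need not give
even weak learning of that class. \citet{imitate} recently obtained agnostic learning from
adaptive calls to a multiaccuracy oracle. Their reduction is efficient and keeps the class
fixed. Ours changes the class, makes a single call, and applies to every convex task.

The closest precursors of the completeness theorem concern algorithms with scalar output.
\citet{by} showed that the acceptance probability of an $n$-example tester is approximately
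determined by the densities of the target on a family of sets, whose size in their bound is
doubly exponential in $n$. \citet{dt} gave a computational version. Extending \citet{bkw},
\citet{fg} showed that under a known marginal, an $n$-ary statistical query can be answered by
$2^{O(n)}$ adaptive unary queries of tolerance $\Theta(1/n)$. Our distinguishers are
non-adaptive, our tolerance is constant, and our outputs may be entire predictors. Pairing
query algorithms with priors that no single query separates from a reference is the principle
behind statistical dimensions \citep{feldman}. Lower bounds on \emph{samples} need the
all-scale concentration that we obtain here. A qualitative link between testability and weak
closures is also known \citep{ermakov}. \citet{bv} convert robustness to oblivious corruption
into robustness to adaptive corruption in great generality, with an overhead depending on the
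domain size. In our setting the overhead is quadratic and independent of the domain.

We use the second moment method \citep{is}, the transportation inequality of \citet{marton},
and online gradient descent \citep{zinkevich}. The last of these also supplies a
dimension-free Helly theorem of the kind studied by \citet{abmt}. Simplifying a measure by
exponential tilts is a familiar idea in mean-field approximation \citep{eldan}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:bounds} proves lower and upper
bounds, and Section~\ref{sec:duality} joins them by duality. Section~\ref{sec:complete} proves
completeness. Section~\ref{sec:skew} compares agnostic and realizable OI, and
Section~\ref{sec:free} treats the distribution-free setting. Appendix~\ref{sec:tight} contains
the tightness examples.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a countable set and $\mu$ a distribution on it. No bound in this paper depends on
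$|X|$. Except in Section~\ref{sec:free}, $\mu$ is fixed and known to the learner. Inner
products and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions on $X$ are taken with respect to
$\mu$. For $\cC\subseteq[-1,1]^X$, let $\|f\|_\cC=\sup_{d\in\cC}|\ip df|$, so that
$\|f\|_\cC\le\|f\|_1\le\|f\|_2$.

A \emph{predictor} is a function $p\in[0,1]^X$. We write $\mu_p$ for the law of an example
$(x,o)$ with $x\sim\mu$ and $o\sim\mathrm{Ber}(p(x))$. For $\beta\in(0,1/2]$, let
$p^\beta=\beta+(1-2\beta)p$. This predictor describes outcomes drawn from $p$ and then flipped
with probability $\beta$. Note that $\|p^\beta-p\|_1\le\beta$.

\subsection{Convex Tasks and Agnostic OI}

\begin{definition}[Convex task]
A \emph{convex task} with constant $L\ge1$ consists of a set $A$ of answers and a loss
$\ell:A\times[0,1]^X\to[0,1]$. The set $A$ is a non-empty closed convex subset of the unit
ball of a separable Hilbert space. The loss is convex in its first argument and satisfies
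\[
|\ell(a,p)-\ell(a',p')|\le\|a-a'\|+L\|p-p'\|_1.
\]
\end{definition}

Given non-empty classes $\cP\subseteq[0,1]^X$ and $\cD\subseteq[-1,1]^X$, put
$\opt(p)=\inf_{g\in\cP}\|g-p\|_\cD$. \emph{Agnostic OI} is the convex task with
\[
A=[0,1]^X\subseteq L_2(\mu),\qquad \ell(h,p)=\max\{0,\|h-p\|_\cD-\opt(p)\},\qquad L=2.
\]
Neither class is assumed to be convex. Replacing $\opt$ by $\alpha\cdot\opt$ gives a convex
task with $L=1+\alpha$. Other examples, after rescaling, are improper agnostic regression with
a convex Lipschitz loss and the estimation of any Lipschitz functional of the target.

\begin{definition}[Sample complexity]
A possibly randomized algorithm that maps $n$ examples to an answer is an
\emph{$(\varepsilon,\delta,\rho)$-learner} if the following holds for every target
$p\in[0,1]^X$. Draw the examples from $\mu_p^n$, and let a possibly randomized adversary, who
knows $p$ and sees the examples, flip at most $\rho n$ outcomes. Then the output $a$ satisfies
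$\ell(a,p)\le\varepsilon$ with probability at least $1-\delta$. The least such $n$ is
$\samp_\rho(\varepsilon,\delta)$, and we write $\samp=\samp_0$.
\end{definition}

For agnostic OI, $\samp$ is the quantity called \textsf{SAMP-DS-A} by \citet{hpr}. The
\emph{mean output} of an $n$-example algorithm $\cL$ is
$F(p)=\bE_{S\sim\mu_p^n}[\cL(S)]\in A$. By Jensen's inequality, the mean output of an
$(\varepsilon,\delta,0)$-learner satisfies
\begin{equation}\label{eq:jensen}
\ell(F(p),p)\le\varepsilon+\delta\qquad\text{for every }p\in[0,1]^X.
\end{equation}

\subsection{Concentration Dimension and Resolving Number}

A \emph{prior} is a random predictor $p$ with finite support. We write $\bar p$ for its mean.

\begin{definition}[Concentration dimension]
A prior $p$ is \emph{$K$-concentrated} if
\[
\bE\exp\ip f{p-\bar p}\le\exp\big(\|f\|_2^2/(2K)\big)\qquad\text{for every }f\in L_2(\mu).
\]
It is \emph{$\varepsilon$-hard} if $\inf_{a\in A}\bE\ell(a,p)>\varepsilon$. We define
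$\cdim(\varepsilon)$ as the supremum of all $K>0$ for which some prior is both, and as $0$ if
there is no such $K$.
\end{definition}

For example, a uniformly random classifier on $N$ equally likely individuals is
$4N$-concentrated. If $p$ is $K$-concentrated, then so is $p^\beta$. A mixture of
$K$-concentrated priors with a common mean is $K$-concentrated.

\begin{definition}[Resolving number]
A non-empty class $\cC\subseteq[-1,1]^X$ \emph{$(\varepsilon,\tau)$-resolves} a task if for
every predictor $q$ there is an answer $a_q$ such that $\ell(a_q,p)\le\varepsilon$ whenever
$\|p-q\|_\cC\le\tau$. The minimum size of such a class is $\res(\varepsilon,\tau)$.
\end{definition}

In other words, every predictor that is $(\cC,\tau)$-OI can be post-processed into a good
answer without further data. This extends the dual covering number of \citet{hpr}: for factor
$\alpha=3$, their analysis shows that an $\varepsilon/4$-covering of $\cD$ in the norm
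$\|\cdot\|_\cP$ is $(\varepsilon,\varepsilon/16)$-resolving.

\begin{lemma}[Recentering]\label{lm:recenter}
Let $p$ be a $K$-concentrated prior and $q$ a predictor. There is a $K$-concentrated prior
$\tilde p$, which is a function of $p$, with mean $q$ and
$\bE\|\tilde p-p\|_1=\|q-\bar p\|_1$.
\end{lemma}
\begin{proof}
We work pointwise. Set $\tilde p=pq/\bar p$ where $q<\bar p$, set
$1-\tilde p=(1-p)(1-q)/(1-\bar p)$ where $q>\bar p$, and set $\tilde p=p$ elsewhere. Then
$\tilde p$ is a predictor, and $\tilde p-q=c\cdot(p-\bar p)$ for a fixed $c\in[0,1]^X$.
Concentration follows from $\|cf\|_2\le\|f\|_2$. For each $x$, the difference
$\tilde p(x)-p(x)$ never changes sign, so its expected absolute value is
$|q(x)-\bar p(x)|$.
\end{proof}

\subsection{Two Standard Tools}

\begin{lemma}[Online gradient descent, \citealp{zinkevich}]\label{lm:ogd}
Let $V$ be a non-empty closed convex subset of the unit ball of a Hilbert space, and let
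$s\ge1$. There is a deterministic rule choosing $v_j\in V$ from $f_1,\dots,f_{j-1}$ such that,
for all convex $1$-Lipschitz functions $f_1,\dots,f_s$ on $V$ and all $v\in V$,
\[
\frac1s\sum_{j=1}^s\big(f_j(v_j)-f_j(v)\big)\le\frac2{\sqrt s}.
\]
\end{lemma}

\begin{lemma}[\citealp{marton}]\label{lm:marton}
Let $P$ and $Q$ be distributions on $\{0,1\}^N$, where $Q$ is a product distribution. They
have a coupling whose expected Hamming distance is at most
$\sqrt{N\cdot\mathrm{KL}(P\|Q)/2}$, with the divergence measured in nats.
\end{lemma}

\section{Sample Complexity of Distribution-Specific Convex Tasks}\label{sec:bounds}

We fix a convex task. In this section we bound its sample complexity from below by the
concentration dimension and from above by the resolving number.

\subsection{Lower Bound}

We first show that a concentrated prior looks like its mean even to algorithms that see many
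examples at once.

\begin{lemma}\label{lm:moment}
Let $p$ be a $K$-concentrated prior, let $\beta\in(0,1/2]$, and put $q=(\bar p)^\beta$.
\begin{enumerate}
\item For every $N$, we have
$\mathrm{KL}\big(\bE_p\mu_{p^\beta}^N\,\big\|\,\mu_q^N\big)\le N^2/(2\beta^2K)$.
\item Let $F$ be the mean output of an $n$-example algorithm, and let $\gamma\in(0,1]$. If
$K\ge4n^2/(\beta^2\gamma^4)$, then $\bE\|F(p^\beta)-F(q)\|\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p'$ be an independent copy of $p$, and put $u=p^\beta-q$ and $u'=(p')^\beta-q$. The
density of $\mu_{p^\beta}$ with respect to $\mu_q$ at $(x,o)$ is
$1+u(x)(o-q(x))/(q(x)(1-q(x)))$. Hence the density $\Lambda_p$ of $N$ examples satisfies
\[
\bE_{S\sim\mu_q^N}[\Lambda_p(S)\Lambda_{p'}(S)]=(1+\kappa)^N,
\qquad\text{where }\kappa=\Big\langle u,\frac{u'}{q(1-q)}\Big\rangle\ge-1.
\]
Pointwise, $|u'|\le\max\{q,1-q\}$, so $|u'|/(q(1-q))\le1/\beta$. Also $\bE\kappa=0$. Jensen's
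inequality, and the concentration of $p^\beta$ applied conditionally on $p'$, give
\begin{equation}\label{eq:moment}
1\le\bE(1+\kappa)^N\le\bE e^{N\kappa}\le\exp\big(N^2/(2\beta^2K)\big).
\end{equation}
The divergence in Item 1 is at most $\ln\bE_S[(\bE_p\Lambda_p(S))^2]=\ln\bE(1+\kappa)^N$,
which proves that item.

For Item 2, take $N=n$, and let $a(S)$ be the output on $S$ averaged over the algorithm's
coins. Then $F(p^\beta)-F(q)=\bE_S[a(S)(\Lambda_p(S)-1)]$. For independent
$S,S'\sim\mu_q^n$, put $W=\bE_p[(\Lambda_p(S)-1)(\Lambda_p(S')-1)]$. Since $\|a(S)\|\le1$,
\[
\bE_p\|F(p^\beta)-F(q)\|^2=\bE_{S,S'}\big[\ip{a(S)}{a(S')}W\big]\le(\bE W^2)^{1/2}.
\]
Expanding the square and applying \eqref{eq:moment} with $n$ and with $2n$, we get
\[
\bE W^2=\bE\big((1+\kappa)^n-1\big)^2\le\bE(1+\kappa)^{2n}-1\le e^{\gamma^4/2}-1\le\gamma^4.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:lower}
Let $\varepsilon\ge0$ and $\delta,\eta,\rho\in(0,1)$, and put
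$k=\cdim(\varepsilon+\delta+\eta)$. Then
\[
\samp(\varepsilon,\delta)\ge\frac{\eta^3}{16L}\sqrt k
\qquad\text{and}\qquad
\samp_\rho(\varepsilon,\delta)\ge\frac{\rho^2\eta^6}{250L^2}\,k.
\]
\end{lemma}
\begin{proof}
Let $p$ be a $K$-concentrated, $(\varepsilon+\delta+\eta)$-hard prior. Let $\cL$ be a learner
of the relevant kind, with $n$ examples and mean output $F$. In each case we show that if $n$
is at most the claimed bound with $K$ in place of $k$, then the fixed answer $F(q)$, where
$q=(\bar p)^\beta$, has expected loss at most $\varepsilon+\delta+\eta$. This contradicts
hardness.

For the first bound, take $\beta=\eta/(2L)$ and $\gamma=\eta/2$. The assumption
$n\le\eta^3\sqrt K/(16L)$ is the hypothesis of Lemma~\ref{lm:moment}, Item 2. By
\eqref{eq:jensen},
\[
\bE\ell(F(q),p)\le\bE\ell(F(p^\beta),p^\beta)+\gamma+L\beta\le\varepsilon+\delta+\eta.
\]

For the second bound, we may assume $n\ge1$, since the first bound excludes $n=0$. Take
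$\beta=\eta/(3L)$, $m=\lceil9/\eta^2\rceil\le10/\eta^2$, and $N=mn$. Draw $p$ and then
$S\sim\mu_{p^\beta}^N$. The individuals in $S$ have law $\mu^N$. Condition on them and apply
Lemma~\ref{lm:marton} to the outcomes. By Lemma~\ref{lm:moment}, Item 1, and concavity of the
square root, we can randomly turn $S$ into $S'\sim\mu_q^N$ with at most
$N\sqrt{N/K}/(2\beta)$ flips in expectation.

Split both samples into $m$ blocks of size $n$, and call a block \emph{heavy} if it receives
more than $\rho n$ flips. By Markov's inequality and our assumption on $n$, the expected
fraction of heavy blocks is at most $\sqrt{mn/K}/(2\beta\rho)\le\eta/3$. An adversary who
knows the target $p^\beta$ and the block $S_j$ can simulate the other blocks and $S'$, and can
present $S'_j$ whenever block $j$ is not heavy. Therefore
\[
\bE\ell(\cL(S_j'),p^\beta)\le\varepsilon+\delta+\Pr[\text{block $j$ is heavy}].
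\]
Run $\cL$ on the blocks with independent coins, and put $\hat a=\frac1m\sum_j\cL(S_j')$. By
convexity, $\bE\ell(\hat a,p^\beta)\le\varepsilon+\delta+\eta/3$. Unconditionally, $\hat a$ is
an average of $m$ i.i.d.\ vectors in the unit ball with mean $F(q)$, so
$\bE\|\hat a-F(q)\|\le m^{-1/2}\le\eta/3$. Since $L\beta=\eta/3$, we obtain
$\bE\ell(F(q),p)\le\varepsilon+\delta+\eta$.
\end{proof}

\subsection{Upper Bound}

Algorithm~\ref{alg} follows the distinguisher covering algorithm of \citet{hpr}, with a
resolving class in place of a covering of $\cD$.

\begin{algorithm2e}[h]
\SetKwInOut{KwPa}{Parameters}\SetKwInOut{KwIn}{Input}
\KwPa{a finite class $\cC$ that $(\varepsilon,\tau)$-resolves the task.}
\KwIn{examples $(x_1,o_1),\dots,(x_n,o_n)$.}
$\hat v(d)\gets\frac1n\sum_{i=1}^n d(x_i)o_i$ for every $d\in\cC$\;
$q\gets$ a predictor with $|\ip dq-\hat v(d)|\le\tau/2$ for all $d\in\cC$ (arbitrary if there
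is none)\;
\Return $a_q$\;
\caption{Learn an OI Predictor and Post-Process}\label{alg}
\end{algorithm2e}

\begin{lemma}\label{lm:upper}
For $\tau,\delta\in(0,1)$, we have
$\samp_{\tau/4}(\varepsilon,\delta)\le O\big(\tau^{-2}\ln(2\res(\varepsilon,\tau)/\delta)\big)$.
\end{lemma}
\begin{proof}
Let $p$ be the target. By Hoeffding's inequality and a union bound, with probability at least
$1-\delta$ every uncorrupted estimate is within $\tau/4$ of $\ip dp$. The flips change each
estimate by at most $\tau/4$. Then $p$ itself is a feasible choice of $q$, and every feasible
$q$ has $\|p-q\|_\cC\le\tau$. Hence $\ell(a_q,p)\le\varepsilon$.
\end{proof}

\section{Duality between Concentrated Priors and Distinguishers}\label{sec:duality}

The two bounds of Section~\ref{sec:bounds} involve different quantities. The next theorem
shows that these quantities are equivalent.

\begin{theorem}\label{thm:duality}
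For every convex task, every $\varepsilon\ge0$, and all $\eta,\tau\in(0,1)$,
\begin{align}
\cdim(\varepsilon+\eta)&\le2\tau^{-2}\ln\big(2\res(\varepsilon,\tau)/\eta\big),\label{eq:easy}\\
\ln\res\big(\varepsilon+\eta,\eta/(16L)\big)&\le
O\big(L^2\eta^{-4}(\cdim(\varepsilon)+\ln(2L))\big).\label{eq:hard}
\end{align}
\end{theorem}

We prepare for the proof with two lemmas that do not refer to any task.

\begin{lemma}[Tilting]\label{lm:tilt}
Let $\pi$ be a finitely supported distribution on $r$-tuples of predictors, and let $K>0$.
There is a distribution $\pi'\le e^{rK}\pi$ under which every coordinate is
$K$-concentrated.
\end{lemma}
\begin{proof}
View a tuple $b$ as a vector in $L_2(\mu)^r$, and define
\[
G(y)=\ln\bE_{b\sim\pi}e^{K\ip yb}-\tfrac K2\|y\|^2.
\]
Projecting $y$ onto the span of the support of $\pi$ does not decrease $G$. On this
finite-dimensional span, $G$ is continuous and tends to $-\infty$ at infinity. So $G$ has a
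global maximizer $y$. Let $\pi'(b)$ be proportional to $e^{K\ip yb}\pi(b)$. For every
$f\in L_2(\mu)^r$, the inequality $G(y+f/K)\le G(y)$ says exactly that
\[
\bE_{b\sim\pi'}\exp\ip f{b-y}\le\exp\big(\|f\|^2/(2K)\big).
\]
Comparing first-order terms at $f=0$ shows that $y$ is the mean of $\pi'$. Taking $f$
supported on one coordinate shows that this coordinate is $K$-concentrated. Finally, $y$ is a
tuple of predictors, so $0\le\ip yb\le r$, and therefore $\pi'\le e^{rK}\pi$.
\end{proof}

\begin{lemma}[Dichotomy]\label{lm:dichotomy}
Let $\cB$ be any set of $r$-tuples of predictors, let $K\ge1$, and let $\tau\in(0,1)$. At
least one of the following holds.
\begin{enumerate}
\item There is a non-empty class $\cC\subseteq[-1,1]^X$ with
$\ln|\cC|\le O(\tau^{-2}(rK+\ln(2/\tau)))$ such that every $(p_1,\dots,p_r)\in\cB$ has
$\max_i\|p_i-p_1\|_\cC>\tau$.
\item There is a finitely supported random tuple $(p_1,\dots,p_r)\in\cB$ such that every $p_i$
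is $K$-concentrated and $\|\bar p_i-\bar p_1\|_1\le3\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $s=\lceil4/\tau^2\rceil$ and $M=\lceil se^{rK}/\tau\rceil$. Then $\ln(rM^s)$ satisfies the
bound in Item 1. Suppose that no class of size at most $rM^s$ has the property in Item 1.

We choose tuples $b^t=(p^t_1,\dots,p^t_r)\in\cB$ for $t=1,\dots,M$ in turn, writing
$v_i^t=p_i^t-p_1^t$. Fix the rule of Lemma~\ref{lm:ogd} for $V=[-1,1]^X$ and horizon $s$. Let
$\cC_t$ consist of its outputs on all histories
\[
-\ip\cdot{v_i^{t_1}},\ \dots,\ -\ip\cdot{v_i^{t_j}}
\qquad(1\le i\le r,\quad 0\le j<s,\quad t_1<\dots<t_j<t).
\]
Since $1\le|\cC_t|\le rM^s$, we can choose $b^t\in\cB$ with $\|v_i^t\|_{\cC_t}\le\tau$ for all
$i$.

We claim that for every $d\in[-1,1]^X$ and every $i$, fewer than $s$ indices $t$ satisfy
$\ip d{v_i^t}>2\tau$. Otherwise, run the rule along such indices $t_1<\dots<t_s$. Its $j$th
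output $d_j$ belongs to $\cC_{t_j}$, so Lemma~\ref{lm:ogd} gives the contradiction
\[
\tau\ge\frac1s\sum_{j=1}^s\ip{d_j}{v_i^{t_j}}
\ge\frac1s\sum_{j=1}^s\ip d{v_i^{t_j}}-\frac2{\sqrt s}>\tau.
\]

Let $\pi$ be the law of $b^t$ for a uniformly random $t$, and draw $(p_1,\dots,p_r)$ from the
distribution $\pi'$ of Lemma~\ref{lm:tilt}. Every $p_i$ is $K$-concentrated. Apply the claim
to $d=\mathrm{sign}(\bar p_i-\bar p_1)$. The event $\ip d{p_i-p_1}>2\tau$ has probability at
most $e^{rK}s/M\le\tau$ under $\pi'$. Hence
$\|\bar p_i-\bar p_1\|_1=\bE\ip d{p_i-p_1}\le3\tau$, which is Item 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Suppose that $\cC$ is $(\varepsilon,\tau)$-resolving and $p$ is $K$-concentrated. The Chernoff
bound gives $\Pr[\|p-\bar p\|_\cC>\tau]\le2|\cC|e^{-K\tau^2/2}$. So the answer $a_{\bar p}$
has expected loss at most $\varepsilon+2|\cC|e^{-K\tau^2/2}$. If $p$ is
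$(\varepsilon+\eta)$-hard, the second term exceeds $\eta$. This proves \eqref{eq:easy}.

For \eqref{eq:hard}, we may assume that $\cdim(\varepsilon)$ is finite. Put
$K=\cdim(\varepsilon)+1$, $r=\lceil16/\eta^2\rceil$, and $\tau=\eta/(16L)$. Define
\[
\cB=\Big\{(p_1,\dots,p_r):\ \frac1r\sum_{i=1}^r\ell(a,p_i)>\varepsilon+\frac\eta2
\text{ for every }a\in A\Big\},
\]
and apply Lemma~\ref{lm:dichotomy} with $2\tau$ in place of $\tau$.

Suppose that Item 2 holds. By Lemma~\ref{lm:recenter}, we can move each $p_i$ to a
$K$-concentrated prior $\tilde p_i$ with mean $\bar p_1$ and
$\bE\|\tilde p_i-p_i\|_1\le6\tau$. The uniform mixture of $\tilde p_1,\dots,\tilde p_r$ is
$K$-concentrated. Under it, every answer has expected loss at least
$\varepsilon+\eta/2-6L\tau=\varepsilon+\eta/8$. This contradicts $K>\cdim(\varepsilon)$.

So Item 1 holds, and its class $\cC$ satisfies the size bound in \eqref{eq:hard}. It remains
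to check that $\cC$ is $(\varepsilon+\eta,\tau)$-resolving. Fix $q$ and let
$U=\{p:\|p-q\|_\cC\le\tau\}$. Suppose that every answer has loss above $\varepsilon+\eta$ on
some member of $U$. Run the rule of Lemma~\ref{lm:ogd} on $A$ for $r$ rounds. Reply to its
$i$th answer $a_i$ with the function $\ell(\cdot,p_i)$, where $p_i\in U$ and
$\ell(a_i,p_i)>\varepsilon+\eta$. Since $2/\sqrt r\le\eta/2$, the tuple $(p_1,\dots,p_r)$ lies
in $\cB$. But $\|p_i-p_1\|_\cC\le2\tau$ for all $i$, contradicting Item 1.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
Consider any convex task, such as agnostic OI for arbitrary $\cP,\cD,\mu$ (where $L=2$). Let
$\varepsilon\ge0$ and $\delta,\eta\in(0,1)$, and put $\rho=\eta/(64L)$. Then
\begin{align*}
\samp(\varepsilon,\delta)&\ge\Omega\Big(L^{-1}\eta^3\sqrt{\cdim(\varepsilon+\delta+\eta)}\Big),\\
\samp_\rho(\varepsilon,\delta)&\ge\Omega\big(L^{-4}\eta^8\,\cdim(\varepsilon+\delta+\eta)\big),
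\end{align*}
and
\[
\samp(\varepsilon+\eta,\delta)\le\samp_\rho(\varepsilon+\eta,\delta)\le
O\Big(L^4\eta^{-6}\big(\cdim(\varepsilon)+\ln(2L)\big)+L^2\eta^{-2}\ln(2/\delta)\Big).
\]
In particular, the sample complexity is finite for all $\varepsilon,\delta>0$ if and only if
$\cdim(\varepsilon)$ is finite for all $\varepsilon>0$.
\end{theorem}
\begin{proof}
The lower bounds are Lemma~\ref{lm:lower}. For the upper bound, insert \eqref{eq:hard} into
Lemma~\ref{lm:upper} with $\tau=\eta/(16L)$.
\end{proof}

Without an adversary, both ends of the range occur. We prove this in
Appendix~\ref{sec:tight}.

\begin{theorem}\label{thm:tight}
For all large $N$, there are two instances of agnostic OI with $|\cP|=2$ such that
\begin{enumerate}
\item the first has $\samp(1/8,1/3)=\Omega(N)$ and $\cdim(\varepsilon)=O_\varepsilon(N)$ for
every $\varepsilon>0$;
\item the second has $\samp(0,\delta)=O(\sqrt N\ln(2/\delta))$ and $\cdim(1/8000)=\Omega(N)$.
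\end{enumerate}
\end{theorem}

Thus, at constant accuracy, tolerating adversarial flips at most squares the sample complexity
of a convex task, and for the second instance it does square it.

\section{Completeness of OI}\label{sec:complete}

The results above already imply that a task solvable with $n$ examples has a resolving class
of size $\exp(O(n^2))$ at slightly worse accuracy. We now show that the post-processing can be
done by the original learner, run on simulated outcomes.

\begin{theorem}\label{thm:complete}
Let $F$ be the mean output of an algorithm that uses $n\ge1$ examples for a convex task.
Suppose that $\ell(F(p),p)\le\theta$ for every $p$; by \eqref{eq:jensen}, a learner satisfies
this with $\theta=\varepsilon+\delta$. Let $\eta\in(0,1)$ and $\tau=\eta/(8L)$. There is a
class $\cC\subseteq[-1,1]^X$ with $\ln|\cC|=O(L^4\eta^{-8}n^2)$ such that, for all predictors
$p$ and $q$,
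\[
\|q-p\|_\cC\le\tau\quad\Longrightarrow\quad\ell(F(q^\tau),p)\le\theta+\eta.
\]
\end{theorem}

The answer $F(q^\tau)$ depends only on $q$ and $\mu$. It is obtained by drawing outcomes from
$q$, flipping each with probability $\tau$, running the learner, and averaging over runs. A
hybrid argument over the $n$ examples would require $\tau=O(1/n)$. Here $\tau$ is independent
of $n$, so the simulated sample may well be distinguishable from a real one.

\begin{proof}
Put $\gamma=\eta/4$ and $K=4n^2/(\tau^2\gamma^4)$. Apply Lemma~\ref{lm:dichotomy} with $r=2$
to
\[
\cB=\{(q,p):\ell(F(q^\tau),p)>\theta+\eta\}.
\]
Item 1 is the conclusion of the theorem, so it suffices to rule out Item 2. Let $(q,p)$ be the
random pair in that item. By Lemma~\ref{lm:recenter}, there is a $K$-concentrated $\tilde p$
with mean $\bar q$ and $\bE\|\tilde p-p\|_1\le3\tau$. The priors $q$ and $\tilde p$ have the
same mean, so two applications of Lemma~\ref{lm:moment}, Item 2, give
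$\bE\|F(q^\tau)-F(\tilde p^\tau)\|\le2\gamma$. Also $\bE\|\tilde p^\tau-p\|_1\le4\tau$.
Therefore
\[
\bE\ell(F(q^\tau),p)\le\bE\ell(F(\tilde p^\tau),\tilde p^\tau)+2\gamma+4L\tau\le\theta+\eta.
\]
This is impossible for a random pair supported on $\cB$.
\end{proof}

By \eqref{eq:easy} and the second instance of Theorem~\ref{thm:tight}, the dependence of
$\ln|\cC|$ on $n$ is optimal. At a polynomial cost, we can also allow a promise on the target
and drop all continuity in the target.

\begin{corollary}\label{cor:promise}
Let $\cP_0\subseteq[0,1]^X$ be non-empty, and let $\ell:A\times\cP_0\to[0,1]$ be convex and
$1$-Lipschitz in its first argument. Suppose that, for every target in $\cP_0$, an algorithm
with $n\ge1$ examples and mean output $F$ has loss at most $\varepsilon$ with probability at
least $1-\delta$. Let $\eta\in(0,1)$ and $\tau=\eta/(16n)$. There is a class $\cC$ with
$\ln|\cC|=O(\eta^{-8}n^6)$ such that $\ell(F(q^\tau),p)\le\varepsilon+\delta+\eta$ whenever
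$p\in\cP_0$ and $\|q-p\|_\cC\le\tau$.
\end{corollary}
\begin{proof}
The loss
\[
\ell'(a,p')=\max\Big\{0,\ \sup_{p\in\cP_0}\big(\ell(a,p)-2n\|p-p'\|_1\big)\Big\}
\]
defines a convex task with $L=2n$, and $\ell'\ge\ell$ on $A\times\cP_0$. The total variation
distance between $\mu_p^n$ and $\mu_{p'}^n$ is at most $n\|p-p'\|_1$, so
$\|F(p)-F(p')\|\le2n\|p-p'\|_1$. Since \eqref{eq:jensen} holds on $\cP_0$, we get
$\ell'(F(p'),p')\le\varepsilon+\delta$ for every $p'$. Now apply Theorem~\ref{thm:complete}
to $\ell'$.
\end{proof}

So Algorithm~\ref{alg} is optimal up to a polynomial for these tasks as well. They include
realizable multicalibration by randomized predictors with values in a finite grid: after
rescaling, its error is convex and Lipschitz in the map from individuals to distributions over
the grid.

\section{Separation between Agnostic and Realizable OI}\label{sec:skew}

We return to agnostic OI and ask which distinguisher classes can make it harder than
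realizable OI. Let the \emph{skew dimension} $\sdim(\varepsilon)$ be the supremum of all $K$
for which there are a $K$-concentrated prior $p$ and a predictor $g$ with
\begin{equation}\label{eq:skew}
\bE\|g-p\|_\cD<\bE\|\bar p-p\|_\cD-\varepsilon,
\end{equation}
and $0$ if there is no such $K$. It depends only on $\cD$ and $\mu$. It measures the failure
of a finitary analogue of the condition of \citet{opial} on weakly convergent sequences. Write
$N(\cP,\varepsilon)$ for the $\varepsilon$-covering number of $\cP$ in $\|\cdot\|_\cD$, whose
logarithm characterizes realizable OI \citep{hpr}.

\begin{theorem}\label{thm:skew}
Fix $\cD$, $\mu$, and $\varepsilon\in(0,1)$. For every class $\cP$, agnostic OI satisfies
\[
\cdim(4\varepsilon)\le2\varepsilon^{-2}\big(\sdim(\varepsilon)+\ln(N(\cP,\varepsilon)/\varepsilon)\big).
\]
Conversely, for every $0<K<\sdim(\varepsilon)$, some class of two predictors has
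$\cdim(\varepsilon/2)\ge K$.
\end{theorem}
\begin{proof}
We may assume that the right-hand side is finite. Take $K>\sdim(\varepsilon)$, and let $p$ be
$K'$-concentrated and $4\varepsilon$-hard. Then $\ell(\bar p,p)>3\varepsilon$ with probability
at least $\varepsilon$. So for some $g$ in a minimum covering of $\cP$, the event
\[
\|\bar p-p\|_\cD>\|g-p\|_\cD+2\varepsilon
\]
has probability at least $\varepsilon/N(\cP,\varepsilon)$. Condition on this event and apply
Lemma~\ref{lm:tilt} with $r=1$. We get a $K$-concentrated prior $p'$ supported on the event.
Its law is at most $e^B$ times that of $p$, where $B=K+\ln(N(\cP,\varepsilon)/\varepsilon)$.

Let $y$ be the mean of $p'$. Since $K>\sdim(\varepsilon)$,
\[
\bE\|y-p'\|_\cD\le\bE\|g-p'\|_\cD+\varepsilon<\bE\|\bar p-p'\|_\cD-\varepsilon,
\]
and hence $\|y-\bar p\|_2>\varepsilon$. On the other hand, Jensen's inequality gives
\[
\ip f{y-\bar p}\le\ln\bE e^{\ip f{p'-\bar p}}\le B+\|f\|_2^2/(2K').
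\]
Taking $f=K'(y-\bar p)$ yields $K'\le2B/\varepsilon^2$. Let $K$ decrease to
$\sdim(\varepsilon)$ to obtain the first claim.

For the converse, take a $K$-concentrated $p$ and a predictor $g$ satisfying \eqref{eq:skew}.
Put $u=p-\bar p$, $v=g-\bar p$, and $\cP=\{(1+v)/2,(1-v)/2\}$. Let the target be
$(1+\sigma u)/2$ for an independent uniform sign $\sigma$. This prior is $K$-concentrated, and
its expected value of $\opt$ is at most $\frac12\bE\|u-v\|_\cD$. By the triangle inequality,
every fixed predictor has expected error at least $\frac12\bE\|u\|_\cD$. By \eqref{eq:skew},
the prior is $\varepsilon/2$-hard.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that two-predictor examples are the only
obstruction. If agnostic OI against $\cD$ has uniformly bounded sample complexity over all
two-predictor classes, at each accuracy and confidence, then every realizably learnable class
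is agnostically learnable against $\cD$.

\section{Sample Complexity of Distribution-Free Agnostic OI}\label{sec:free}

A distribution-free learner must work for all $\mu$ at once. Let $\cP=\{\mathbf0,\mathbf1\}$
consist of the two constant classifiers. Against $\cD=[-1,1]^X$, returning the majority
outcome solves distribution-free agnostic OI with $O(\varepsilon^{-2}\ln(2/\delta))$ examples.
The next theorem gives hard instances that are locally identical to this one. They are built
by averaging, over many scales, sparse distinguishers like those that \citet{hpr} used against
empirical risk minimization.

\begin{theorem}\label{thm:free}
For every integer $M\ge5$, there are a finite set $X$ and a class $\cD\subseteq[-1,1]^X$ with
the following properties for $\cP=\{\mathbf0,\mathbf1\}$.
\begin{enumerate}
\item The restriction of $\cD$ to any $M$ individuals is all of $[-1,1]^M$.
\item For every $\mu$ and every $\varepsilon\in[4/M,1)$, we have
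$\res(\varepsilon,\varepsilon/4)=1$. So $O(\varepsilon^{-2}\ln(2/\delta))$ examples suffice
when $\mu$ is known.
\item No distribution-free learner with $M$ examples achieves error at most $M\cdot\opt+1/10$
with probability $9/10$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $N_j=100M^{j+1}$ for $1\le j\le M+1$, and let $|X|=100N_{M+1}$. Let $\cD$ consist of all
averages $\frac1M\sum_{j=1}^Md_j$, where $d_j\in[-1,1]^X$ has at most $N_j$ non-zero values.
This class contains every function in $[-1,1]^X$ with at most $N_1$ non-zero values, which
proves Item 1.

For Item 2, order $X$ by decreasing mass, and let $w\in[-1,1]^X$. Let $S_j$ be the sum of
$\mu(x)|w(x)|$ over the first $N_j$ individuals, and let $T_j$ be the sum of the $N_j$ largest
values of $\mu(x)|w(x)|$. Then $\|w\|_\cD=\frac1M\sum_{j\le M}T_j$. Every individual after the
first $N_{j+1}$ has mass at most $1/N_{j+1}$, so $S_j\le T_j\le S_{j+1}+1/M$. Let $c(x)$ be
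the fraction of $j\le M$ for which $x$ is among the first $N_j$ individuals. Averaging over
$j$ and telescoping, we get
\[
\ip c{|w|}\le\|w\|_\cD\le\ip c{|w|}+2/M.
\]
For $g\in\cP$, the quantity $\ip c{|g-p|}$ equals $\ip cp$ or $\ip c{\mathbf1}-\ip cp$. Given
$q$ with $|\ip c{q-p}|\le\varepsilon/4$, return the $g\in\cP$ that minimizes $\ip c{|g-q|}$.
Its error is at most $\opt(p)+\varepsilon/2+2/M\le\opt(p)+\varepsilon$. So $\{c\}$ resolves
the task.

For Item 3, split $X$ uniformly at random into halves $X_0$ and $X_1$, and let $p$ be the
indicator of $X_1$. Choose a uniform bit $b$ and a uniform subset $U\subseteq X_b$ of size
$N_1$. Let $\mu$ spread half of its mass evenly on $U$ and the other half evenly on
$X_{1-b}$. The constant predictor $b$ shows that $\opt(p)\le N_M/|X|=1/(100M)$. Every
predictor $h$ satisfies $\|h-p\|_\cD\ge\frac12\bE_{x}|h(x)-b|$, where $x$ is uniform on $U$.

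The $M$ observed outcomes are uniform bits independent of $b$. Given these outcomes and $b$,
the law of $(x_1,\dots,x_M,x)$ is invariant under permutations of $X$, and a repetition occurs
with probability at most $M^2/N_1=0.01$. This law is therefore within total variation $0.01$
of a uniform tuple of distinct individuals. It follows that the output $h$ of any learner has
$\bE|h(x)-b|\ge0.49$, so its expected error is at least $0.245$. A learner as in Item 3 would
have expected error at most $0.01+0.1+0.1=0.21$.
\end{proof}

Item 2 shows that maximizing a distribution-specific characterization over $\mu$ does not give
a distribution-free one. Item 1 excludes every dimension for which the statement ``the
dimension at scale $\gamma$ is at least $k$'' is decided by the restrictions of $(\cP,\cD)$ to
sets of size bounded in terms of $k$ and $\gamma$. The VC, fat-shattering, and mutual
fat-shattering dimensions are of this type. At any fixed scale, a bound on such a dimension for
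the easy instances $(\cP,[-1,1]^X)$ would also hold for our hard instances once $M$ is large.

\appendix
\section{Tightness of the Characterization}\label{sec:tight}

We prove Theorem~\ref{thm:tight}. For Item 1, we use the instance of
\citet[Section 6.2]{hpr}, which has $|\cP|=2$, $|\cD|=2^N$, and $\samp(1/8,1/3)\ge N-20$.
Taking $\cC=\cD$ and $a_q=q$ shows that $\res(\varepsilon/2,\varepsilon/2)\le2^N$. So
\eqref{eq:easy} gives $\cdim(\varepsilon)=O_\varepsilon(N)$.

For Item 2, we build an instance in which the right answer depends on an $L_2$ norm of the
target. Such a norm can be estimated from collisions, but not from few distinguishers.

\paragraph{The instance.}
Put $c=1/128$. Let $X$ be the disjoint union of $\{\top\}$, $\{\bot\}$, $Y=\{0,1\}^N$, and
$Z=\{1,\dots,N\}$. Each of the four parts has mass $1/4$, spread evenly. We write a function
on $X$ as $w=(w_\top,w_\bot,w_Y,w_Z)$. A subscript $Y$ or $Z$ on an inner product or $L_2$
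norm refers to the uniform distribution on that part. The class $\cD$ consists of
\[
(1,0,\chi,0),\qquad(1,-1,0,f),\qquad(1,1,0,0),
\]
where $\chi$ ranges over the $2^N$ $\pm1$-valued parity functions on $Y$, and $f$ ranges over
all functions in $[-1,1]^Z$ with $\|f\|_Z\le4c$. Let $R(u)=\sup_f\ip fu_Z$, which is a
seminorm. Then
\begin{equation}\label{eq:norm}
4\|w\|_\cD=\max\Big\{\max_\chi\big|w_\top+\ip\chi{w_Y}_Y\big|,\ \
|w_\top-w_\bot|+R(w_Z),\ \ |w_\top+w_\bot|\Big\}.
\end{equation}
The class $\cP$ consists of $g_0=(\frac12,\frac12,\frac12,\frac12)$ and
$g_1=(\frac12,\frac12+c,\frac12,\frac12)$.

For $u\in[-\frac12,\frac12]^Z$, we have $0\le R(u)\le4c\|u\|_Z$. If $\|u\|_Z\ge2c$, the upper
bound is attained by $f=4cu/\|u\|_Z$. So in all cases
\begin{equation}\label{eq:R}
\big|R(u)-4c\|u\|_Z\big|\le8c^2=c/16.
\end{equation}

\paragraph{A learner with $O(\sqrt N\ln(2/\delta))$ examples.}
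The learner outputs a predictor $h$ that, like $g_0$ and $g_1$, equals $1/2$ away from $\bot$.
For a target $p$, put $t=p_\top-\frac12$ and $u=p_Z-\frac12$, and define
\[
B_1=\max\{R(u)-t,\,t\},\qquad B_2=\max\{R(u)+t,\,-t\},\qquad \zeta=p_\bot-(B_2-B_1)/2.
\]
For $w=p-h$, the first term in \eqref{eq:norm} does not depend on $h_\bot$. The maximum of the
other two terms equals $|h_\bot-\zeta|+(B_1+B_2)/2$. So $h$ has loss $0$ whenever $h_\bot$ is
at least as close to $\zeta$ as both $\frac12$ and $\frac12+c$.

Given $k$ examples in $Z$, the collision statistic
\[
\binom k2^{-1}\sum_{i<j}N\cdot\mathbf1[x_i=x_j]\,(o_i-\tfrac12)(o_j-\tfrac12)
\]
has mean $\|u\|_Z^2$ and variance $O(1/k+N/k^2)$. Taking a median of independent repetitions,
we can use $O(\sqrt N\ln(2/\delta))$ examples to estimate $\|u\|_Z$ within $1/64$, and also
$p_\top$ and $p_\bot$ within $c/32$, with probability at least $1-\delta$. By \eqref{eq:R}, we
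then know $R(u)$ within $c/8$. Since $\zeta$ is $\frac12$-Lipschitz in $R(u)$ and
$1$-Lipschitz in each of $p_\top$ and $p_\bot$, we obtain an estimate $\hat\zeta$ with
$|\hat\zeta-\zeta|\le c/8$.

Let $z=(1+c)/2$. If $|\hat\zeta-z|\le c/8$, set $h_\bot=z$. Then $\zeta$ is within $c/4$ of
$z$ and at distance at least $c/4$ from both $\frac12$ and $\frac12+c$. Otherwise, $\zeta$ and
$\hat\zeta$ lie on the same side of $z$, and we output the member of $\cP$ on that side. In
both cases the loss is $0$.

\paragraph{The dimension is $\Omega(N)$.}
Put $\varepsilon_0=1/4000$ and $\xi=4\varepsilon_0$, and fix $\tau\in(0,1)$. Suppose that
$\cC$ is $(\varepsilon_0,\tau)$-resolving and $|\cC|<\frac12e^{\tau^2N/2}$. Let
$q=(\frac12-c,\frac12,\frac12,\frac12)$ and $w=q-a_q$.

By Hoeffding's inequality, some $\sigma\in\{-1,1\}^Z$ has $|\ip{d_Z}\sigma_Z|\le\tau$ for all
$d\in\cC$. By Parseval's identity, all but at most $|\cC|/\tau^2+1/\xi^2$ parities $\chi$
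satisfy both $|\ip\chi{w_Y}_Y|\le\xi$ and $|\ip\chi{d_Y}_Y|\le\tau$ for all $d\in\cC$. For
large $N$, this number is below $2^N$, so we can fix such a $\chi$. The three targets
\[
q\qquad\text{and}\qquad p_\pm=q+(0,0,3c\chi,\pm\sigma/2)
\]
are within $\tau$ of $q$ in $\|\cdot\|_\cC$. Hence $a_q$ has loss at most $\varepsilon_0$ on
each of them.

By \eqref{eq:norm}, we have $4\|q-g_0\|_\cD=c$ and $4\|p_\pm-g_1\|_\cD=2c$. Therefore
$4\|q-a_q\|_\cD\le c+\xi$ and $4\|p_\pm-a_q\|_\cD\le2c+\xi$. We apply the first term of
\eqref{eq:norm} to $p_+$. We apply the second term to $p_\pm$, noting that
$\max_\pm R(w_Z\pm\sigma/2)\ge R(\sigma/2)=2c$. We apply the third term to $q$. These give,
respectively,
\[
w_\top\le-c+2\xi,\qquad|w_\top-w_\bot|\le\xi,\qquad|w_\top+w_\bot|\le c+\xi.
\]
Together they imply $c\le6\xi=0.006$, which is false. So
$\ln\res(\varepsilon_0,\tau)\ge\tau^2N/2-\ln2$ for all large $N$. Applying \eqref{eq:hard}
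with $\varepsilon=\eta=\varepsilon_0/2$ gives $\cdim(1/8000)=\Omega(N)$.\qed

\end{document}
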